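# How Local Is Local Depth? A Maximal Inequality and a Sharp Integrability Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local depth and depth-based nearest-neighbor rules use the same neighborhoods, namely the depth regions of the distribution symmetrized about the point of interest. These sets depend on the whole distribution and may be arbitrarily eccentric. For halfspace depth in dimension $d\ge2$, we show that they nevertheless satisfy a maximal inequality, for every probability measure and with a constant depending only on $d$. We deduce a differentiation theorem for densities that are locally in the Lorentz space $L^{d,1}$, which covers $L^p$ for $p>d$. At almost every point, under extreme localization, local depth tends to $1/2$ and neighborhood averages recover the density and the class probabilities. The condition is sharp: all three conclusions can fail under any bound on the level sets of the density that does not imply it, and in particular in $L^d$. The same threshold governs pointwise strong consistency of the sample procedures with $k_n$ neighbors, for nondecreasing $k_n$ with $\sqrt{n\log n}\ll k_n\ll n$. Above the threshold, the classifier is also Bayes-risk consistent whenever $\log n\ll k_n\ll n$.

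Keywords and phrases: Classification, differentiation of integrals, halfspace depth, local depth, Lorentz spaces, maximal inequalities.

## 1 INTRODUCTION

Paindaveine and Van Bever (2013, 2015) proposed an affine-equivariant way to define the neighbors of a point $x\in\mathbb R^d$: symmetrize the distribution about $x$, and take the depth regions of the result. Conditioning on these neighborhoods gives local depth, and voting within them gives a nearest-neighbor classifier. Later constructions, such as that of Wang et al. (2025), build on the same sets. All of this presupposes that a small neighborhood of $x$ reflects the distribution at $x$.

For Euclidean balls, this is the Lebesgue–Besicovitch differentiation theorem, which underlies the theory of nearest neighbors (Devroye, 1981; Cérou and Guyader, 2006; Pestov, 2025). For depth-based neighborhoods, the available results use continuity instead. Paindaveine and Van Bever (2013, Theorem 4.1) obtain the limit of local depth at continuity points of the density. Their 2015 paper proves consistency of the classifier for class densities that are continuous almost everywhere, and asks whether the key condition of Stone (1977) holds for it. For another affine-invariant rule, Biau et al. (2012) assume a density and an almost everywhere continuous regression function.

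Under continuity, any sets that shrink to $x$ will do. Without it, shape matters. Averages over rectangles centered at $x$, with arbitrary orientation and eccentricity, may fail to converge even for bounded functions (Nikodym, 1927; de Guzmán, 1975). The shape of a depth-based neighborhood is dictated by the distribution, including its most remote parts, so it is unclear whether any differentiation theorem should hold.

This paper answers that question for the halfspace depth of Tukey (1975), in every dimension $d\ge2$. We first prove a maximal inequality that requires nothing of the distribution, and hence applies to empirical measures too. We then show that the almost everywhere validity of the construction is decided by the condition
$$\int_1^\infty\big|\{f>s\}\big|^{1/d}\,ds<\infty,$$
where $f$ is the density and $|\cdot|$ is Lebesgue measure. If the condition holds, even only locally, then local depth tends to $1/2$ almost everywhere, and the neighborhoods recover the density and the class probabilities. Every weaker bound on $|\{f>s\}|$ admits a counterexample. In particular, integrability of $f^p$ suffices if and only if $p>d$. Our sharpness statements concern pointwise convergence. For the risk of the classifier, we prove sufficiency only.

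Several ideas have classical antecedents. Lemma 3.1 is analogous to the engulfing property of Macbeath regions (Macbeath, 1952; Ewald et al., 1970). Our auxiliary operators are maximal functions with enlarged aperture, as in Nagel and Stein (1984), and are handled by Vitali's selection argument. The example of Section 2 is the "bush" of tubes familiar from Kakeya and Nikodym maximal functions (Córdoba, 1977). The space $L^{d,1}$ is also critical in the differentiability theorem of Stein (1981).

Section 2 explains where the exponent $d$ comes from. Section 3 describes the geometry of the neighborhoods and states the maximal inequality. Section 4 gives the differentiation theorem and its converse, and Section 5 turns to the sample procedures. The longer proofs are in the Appendix.

## 2 A MOTIVATING EXAMPLE

As we check in Section 3.1, a point $y$ lies in the halfspace-depth neighborhood of $x$ at level $\varepsilon$ if and only if every open slab centered at $x$, with $y$ on its boundary, has probability at most $\varepsilon$.

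Let $P$ be uniform on the closed unit ball $\mathbb B$, and let $\varepsilon=P[\{y:y_1>-1/2\}]$. A slab centered at $x$ with unit normal $u$ has probability at most $\varepsilon$ if its half-width is $|u'x|+1/2$. It has probability one if its half-width exceeds $|u'x|+1$. The neighborhood of $x$ therefore lies between the tubes
$$[0,2x]+\tfrac12\mathbb B\qquad\text{and}\qquad[0,2x]+\mathbb B .$$
Every distant point thus has a thin neighborhood that reaches the cluster, and a fraction of order $1/\|x\|$ of this neighborhood lies in $\mathbb B$. The points for which that fraction exceeds $\lambda$ fill a volume of order $\lambda^{-d}$. With Euclidean balls, the volume would be of order $\lambda^{-1}$.

Moreover, the average of a radial peak $G(\|y\|)$ over a very thin such tube is governed by $\int_0G(t)\,dt$. For decreasing $G$, this integral is finite exactly when the peak is locally in $L^{d,1}$. We will show that nothing worse than this example can happen, and that a single density can reproduce it at infinitely many scales around most points.

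## 3 THE GEOMETRY OF DEPTH-BASED NEIGHBORHOODS

Throughout, $d\ge2$, and $u$ denotes a unit vector. In this section, $P$ is an arbitrary probability measure on $\mathbb R^d$.

### 3.1 Neighborhoods and slabs

The halfspace depth $D_H(y,P)$ is the infimum of the probabilities of closed halfspaces with $y$ on their boundary. Let $P_x$ be the average of $P$ and its reflection about $x$. The neighborhood $R^\beta_x=R_x^\beta(P)$ is the smallest depth region of $P_x$ with probability at least $\beta$. The local depth is
$$LD^\beta(x,P)=D_H\big(x,P[\,\cdot\,|R_x^\beta]\big).$$
It is convenient to describe these regions through the slabs $\mathrm{Sl}(x,u,w)=\{y:|u'(y-x)|<w\}$.

**Definition 3.1** *For $\varepsilon\in[0,1)$, let $w_\varepsilon(x,u)=\max\{w\ge0:P[\mathrm{Sl}(x,u,w)]\le\varepsilon\}$, and put*
$$K_\varepsilon(x)=\{v:|u'v|\le w_\varepsilon(x,u)\text{ for all }u\},\qquad N_\varepsilon(x)=N_\varepsilon(x;P)=x+K_\varepsilon(x).$$

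The sets $K_\varepsilon(x)$ are compact, convex, symmetric and increasing in $\varepsilon$. If $s=u'(y-x)>0$, the halfspace $\{z:u'(z-y)\ge0\}$ has $P_x$-probability $(1-P[\mathrm{Sl}(x,u,s)])/2$. If $s\le0$, its probability is at least $1/2$. Hence
$$N_\varepsilon(x)=\{y:D_H(y,P_x)\ge(1-\varepsilon)/2\}.$$
In all cases considered below, $R_x^\beta$ is the smallest $N_\varepsilon(x)$ with $P$-probability at least $\beta$. Note also that
$$N_\varepsilon(x;P)\subset N_{\varepsilon+\Delta}(x;Q)\quad\text{if $P$ and $Q$ differ by at most $\Delta$ on every slab.}\tag{3.1}$$

Since $\mathrm{Sl}(z,u,w-|u'(z-x)|)\subset\mathrm{Sl}(x,u,w)$, we have
$$|w_\varepsilon(z,u)-w_\varepsilon(x,u)|\le|u'(z-x)|.\tag{3.2}$$
For $z\in x+\lambda K_\varepsilon(x)$, the right-hand side is at most $\lambda w_\varepsilon(x,u)$. This proves that the shape of a neighborhood varies slowly with its center, when displacement is measured by that shape itself.

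**Lemma 3.1** *If $z\in x+\lambda K_\varepsilon(x)$ with $0\le\lambda\le1$, then $(1-\lambda)K_\varepsilon(x)\subset K_\varepsilon(z)\subset(1+\lambda)K_\varepsilon(x)$.*

The next lemma controls the dependence on $\varepsilon$.

**Lemma 3.2** *Let $0\le\varepsilon<\tilde\varepsilon<1$ and $0<\gamma<1/3$. Either $(1-3\gamma)K_{\tilde\varepsilon}(x)\subset K_\varepsilon(x)$, or $N_{\tilde\varepsilon}(x)$ contains a translate $L$ of $\gamma K_{\tilde\varepsilon}(x)$ with $P[L]\le\tilde\varepsilon-\varepsilon$.*

### 3.2 A distribution-free maximal inequality

For a measurable function $g$, define
$$M_Pg(x)=\sup_\varepsilon\frac1{|N_\varepsilon(x)|}\int_{N_\varepsilon(x)}|g(y)|\,dy,\qquad\|g\|_{d,1}=\int_0^\infty|\{|g|>s\}|^{1/d}\,ds .$$
The supremum is over the $\varepsilon$ with $|N_\varepsilon(x)|>0$, and is zero if there are none. The relation $y\in N_\varepsilon(x)$ is closed in $(x,y)$, and rational values of $\varepsilon$ suffice in the supremum, so $M_Pg$ is measurable. The space $L^{d,1}$ consists of the $g$ with $\|g\|_{d,1}<\infty$. For $t\in(0,1)$, define $M_P^t$ in the same way from the contracted neighborhoods $x+tK_\varepsilon(x)$.

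**Theorem 3.1 (Maximal inequality)** *There are constants $C_d$ and $C_{d,t}$ such that the following hold for every probability measure $P$ on $\mathbb R^d$, every measurable $g$ and every $\lambda>0$.*

*(i) For every set $F$ of finite measure,*
$$\int_FM_Pg(x)\,dx\le C_d\,|F|^{1-1/d}\,\|g\|_{d,1}.$$
*In particular, $|\{M_Pg>\lambda\}|\le(C_d\|g\|_{d,1}/\lambda)^d$.*

*(ii) $|\{M^t_Pg>\lambda\}|\le C_{d,t}\|g\|_1/\lambda$.*

Section 2 shows that the power $\lambda^{-d}$ cannot be improved. Part (ii) shows that the departure from the Euclidean theory is entirely due to the outer shell of the neighborhoods.

## 4 EXTREME LOCALIZATION

From now on, $P$ has a density $f$. To cover classification, we let $X\sim P$ carry a label $Y\in\{0,1\}$, and write $\eta(x)=\Pr[Y=1\,|\,X=x]$. The function $\eta$ is only assumed to be measurable.

**Lemma 4.1** *Let $x$ be in the support of $P$. Then $x$ is interior to $N_\varepsilon(x)$ for $\varepsilon>0$, and $N_\varepsilon(x)$ shrinks to $\{x\}$ as $\varepsilon\to0$. For all small $\beta$, we have $P[R_x^\beta]=\beta$ and $R_x^\beta=N_{\varepsilon(\beta)}(x)$, where $0<\varepsilon(\beta)\to0$ as $\beta\to0$.*

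### 4.1 Behavior above the threshold

We use the following assumption.

(L) *Local integrability*: $P$-almost every point lies in an open ball $B$ such that $\|f1_B\|_{d,1}<\infty$.

This holds if $f$ is locally in $L^p$ for some $p>d$. It also holds if $f$ is continuous almost everywhere, as in the earlier work. It allows densities that are nowhere continuous and unbounded on every ball, and it puts no restriction on the tails.

**Theorem 4.1 (Differentiation)** *(i) Assume (L). For $P$-almost every $x$, as $\beta\to0$,*
$$\frac1{|R_x^\beta|}\int_{R_x^\beta}\big(|f(y)-f(x)|+|\eta(y)f(y)-\eta(x)f(x)|\big)\,dy\to0.\tag{4.1}$$
*Consequently,*
$$LD^\beta(x,P)\to\tfrac12,\qquad\frac\beta{|R_x^\beta|}\to f(x),\qquad\Pr[Y=1\,|\,X\in R_x^\beta]\to\eta(x).\tag{4.2}$$

*(ii) For every density $f$ and every $t\in(0,1)$, (4.1) holds $P$-almost everywhere with $R_x^\beta$ replaced by $x+t(R_x^\beta-x)$.*

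### 4.2 Behavior below the threshold

For a nonincreasing $\psi:[1,\infty)\to(0,\infty)$, let $\mathcal F_\psi$ be the class of densities such that $|\{f>s\}|\le\psi(s)$ for all $s\ge1$.

**Theorem 4.2** *Assume that $\int_1^\infty\psi(s)^{1/d}ds=\infty$, and let $\delta>0$. There are $f\in\mathcal F_\psi$ and disjoint Borel sets $E,G$, with $P[G]\ge1-\delta$, such that the following holds. For every $x\in G$, along some sequence $\beta\to0$,*
$$LD^\beta(x,P)\to0,\qquad\frac\beta{|R_x^\beta|}\to\infty,\qquad P[E\,|\,R_x^\beta]\to1 .$$

Thus most points look like local outliers at arbitrarily small locality levels. With $Y=1_E(X)$, their neighborhoods are then almost entirely occupied by the wrong class. The density we construct has unbounded support, and is bounded outside a cube.

**Corollary 4.1 (The threshold)** *Each of the three limits in (4.2) holds $P$-almost everywhere, for all $f\in\mathcal F_\psi$ and all $\eta$, if and only if $\int_1^\infty\psi(s)^{1/d}ds<\infty$. It does so for all densities in $L^p(\mathbb R^d)$, $p\ge1$, if and only if $p>d$.*

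For the second statement, take $\psi(s)=(s\log(es))^{-d}$. The integral then diverges, while $\mathcal F_\psi\subset L^p$ for $1\le p\le d$.

## 5 INFERENTIAL APPLICATIONS

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, and let $P^{(n)}$ be the empirical distribution of the $X_i$. Given integers $k_n$, put $\beta_n=k_n/n$ and $\hat R_x=R_x^{\beta_n}(P^{(n)})$. This is the smallest sample neighborhood that contains at least $k_n$ observations. Ties are kept, as in Paindaveine and Van Bever (2013, 2015). We consider
$$\widehat{LD}(x)=LD^{\beta_n}(x,P^{(n)}),\qquad\hat f(x)=\frac{\beta_n}{|\hat R_x|},\qquad\hat\eta(x)=\frac{\sum_iY_i1[X_i\in\hat R_x]}{\sum_i1[X_i\in\hat R_x]}.$$
The depth-based classifier is $\hat m(x)=1[\hat\eta(x)>1/2]$.

### 5.1 Pointwise consistency

**Theorem 5.1** *Let $k_n/n\to0$ and $k_n/\sqrt{n\log n}\to\infty$.*

*(i) Under (L), for $P$-almost every $x$, almost surely*
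$$\big(\widehat{LD}(x),\hat f(x),\hat\eta(x)\big)\to\big(\tfrac12,f(x),\eta(x)\big).$$

*(ii) Let $k_n$ also be nondecreasing, let $f,E,G$ be as constructed for Theorem 4.2, and let $Y=1_E(X)$. Almost surely, for every $x\in G$, the same triple tends to $(0,\infty,1)$ along a subsequence, although $\eta(x)=0$.*

For such sequences $k_n$, the threshold of Corollary 4.1 is therefore also the exact threshold for pointwise strong consistency. In (ii), the Bayes risk is zero, yet every point of $G$ is misclassified infinitely often.

### 5.2 Consistency of the risk

Since Theorem 3.1 applies to $P^{(n)}$ itself, much smaller neighborhoods can be treated at a random test point.

**Theorem 5.2** *Assume (L), $k_n/n\to0$ and $k_n/\log n\to\infty$. If $(X,Y)$ is independent of the sample, then*
$$\big(\widehat{LD}(X),\hat f(X)-f(X),\hat\eta(X)-\eta(X)\big)\to\big(\tfrac12,0,0\big)$$
*in probability. Consequently, $\Pr[\hat m(X)\ne Y]$ converges to the Bayes risk.*

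For halfspace depth, this removes all continuity assumptions from Theorem 3.1 of Paindaveine and Van Bever (2015). The price is that $k_n\to\infty$ is strengthened to $k_n/\log n\to\infty$. We do not determine whether (L) is sharp for the risk, since the bad sample sizes in Theorem 5.1(ii) depend on $x$.

## A Appendix

Unless stated otherwise, $C$ denotes a positive constant that depends only on $d$ and may change from line to line.

**Proof of Lemma 3.2.** If the inclusion fails, there is a $u$ with $(1-3\gamma)h>w_\varepsilon(x,u)$, where $h=u'v_0$ is the maximum of $u'v$ over $K_{\tilde\varepsilon}(x)$. Note that $0<h\le w_{\tilde\varepsilon}(x,u)$. The set
$$L=x+(1-2\gamma)v_0+\gamma K_{\tilde\varepsilon}(x)$$
lies in $N_{\tilde\varepsilon}(x)$. On $L$, we have $(1-3\gamma)h\le u'(y-x)\le(1-\gamma)h$. So $L$ is contained in the open slab of half-width $w_{\tilde\varepsilon}(x,u)$, whose probability is at most $\tilde\varepsilon$. It misses the closed slab of half-width $w_\varepsilon(x,u)$, whose probability is at least $\varepsilon$. □

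The proof of Theorem 3.1 rests on two lemmas. When $|K_\varepsilon(z)|>0$, call $Q_\varepsilon(z)=z+\frac12K_\varepsilon(z)$ a *cell*. For $j\ge0$, let
$$\mathcal M_jg(x)=\sup\Big\{\frac1{|Q_\varepsilon(z)|}\int_{Q_\varepsilon(z)}|g|\ :\ x\in z+2^j\operatorname{int}K_\varepsilon(z)\Big\},$$
where the supremum is over both $z$ and $\varepsilon$.

**Lemma A.1** *$|\{\mathcal M_jg>\lambda\}|\le C2^{jd}\|g\|_1/\lambda$.*

**Proof of Lemma A.1.** Suppose that $Q_{\tilde\varepsilon}(\tilde z)$ and $Q_\varepsilon(z)$ share a point $y$, with $\tilde\varepsilon\le\varepsilon$. Lemma 3.1 gives
$$\tfrac12K_{\tilde\varepsilon}(\tilde z)\subset K_{\tilde\varepsilon}(y)\subset K_\varepsilon(y)\subset\tfrac32K_\varepsilon(z).$$
Hence $\tilde z\in z+2K_\varepsilon(z)$, and
$$\tilde z+2^jK_{\tilde\varepsilon}(\tilde z)\subset z+5\cdot2^jK_\varepsilon(z).\tag{A.1}$$

The set $\{\mathcal M_jg>\lambda\}$ is open. Any compact subset of it is covered by finitely many sets $z+2^j\operatorname{int}K_\varepsilon(z)$ whose cells have $|g|$-average above $\lambda$. Go through these cells in order of decreasing $\varepsilon$, and keep a cell if it misses all those already kept. The kept cells are disjoint, so their total volume is at most $\|g\|_1/\lambda$. By (A.1), their dilates by the factor $10\cdot2^j$ cover the compact set. □

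**Lemma A.2** *$M_Pg\le C\sum_{j\ge0}2^{-j}\mathcal M_jg$. Moreover, $M_P^tg\le Ct^{-d}\sum_{j\le j(t)}\mathcal M_jg$ for some finite $j(t)$ depending only on $t$.*

**Proof of Lemma A.2.** Take $x=0$. Fix $\varepsilon$ such that $K=K_\varepsilon(0)$ has positive volume, and drop $\varepsilon$ from the notation. For $z\in\operatorname{int}K$, Lemma 3.1 shows that $K(z)$ has nonempty interior. Put
$$a(z)=\sup_u\frac{|u'z|}{w(z,u)},$$
so that $0\in z+2^j\operatorname{int}K(z)$ if and only if $a(z)<2^j$. Partition $\operatorname{int}K$ into $Z_0=\{a<1\}$ and $Z_j=\{2^{j-1}\le a<2^j\}$, $j\ge1$.

Let $\Omega$ be the closed convex hull of $\bigcup_{z\in K}(z+K(z))$. By Lemma 3.1, $K\subset\Omega\subset3K$. We claim that, for $j\ge5$ and $\zeta=2^{2-j}$,
$$z+K(z)\subset\Omega\setminus(1-4\zeta)\Omega\qquad\text{for all }z\in Z_j.\tag{A.2}$$
Indeed, there is a $u$ such that $s=u'z$ and $w=w(z,u)$ satisfy $w<\zeta s$. For any $\tilde z\in K$, (3.2) gives $u'\tilde z\le w(0,u)\le s+w$. Applying (3.2) again,
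$$u'\tilde z+w(\tilde z,u)\le u'\tilde z+|u'\tilde z-s|+w\le s+3w .$$
Thus $u'y\le(1+3\zeta)s$ on $\Omega$. On $z+K(z)$, however,
$$u'y\ge s-w>(1-\zeta)s\ge(1-4\zeta)(1+3\zeta)s .$$
This proves (A.2). It follows that, for every $j\ge0$, all the sets $z+K(z)$, $z\in Z_j$, lie in one set of volume at most $C2^{-j}|K|$.

Now choose a maximal family of points $z_{ji}\in Z_j$ for which the sets $z_{ji}+\frac15K(z_{ji})$, $i=1,2,\dots$, are disjoint. It is countable, and by the above,
$$\sum_i|Q(z_{ji})|\le C2^{-j}|K|.$$
For any $z\in Z_j$, the set $z+\frac15K(z)$ meets one of these sets, at a point $y$ say. Then $\frac45K(z)\subset K(y)\subset\frac65K(z_{ji})$, so that
$$z\in z_{ji}+\big(\tfrac15+\tfrac3{10}\big)K(z_{ji})=Q(z_{ji}).$$
The cells $Q(z_{ji})$ therefore cover $Z_j$, and each of them is admissible in $\mathcal M_jg(0)$. Hence
$$\int_K|g|\le\sum_{j,i}\int_{Q(z_{ji})}|g|\le C|K|\sum_j2^{-j}\mathcal M_jg(0).$$
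Finally, $a(z)\le t/(1-t)$ for $z\in tK$, by (3.2). So $tK$ meets only a number of the $Z_j$ that is bounded in terms of $t$. □

**Proof of Theorem 3.1.** Part (ii) follows at once from Lemmas A.1 and A.2.

For (i), first let $g=1_A$ and $\lambda\in(0,1)$. Let $C_0\ge1$ be the constant in Lemma A.2, and let $J$ be the least integer with $C_02^{-J}\le\lambda/2$. Since $\mathcal M_j1_A\le1$, the terms with $j>J$ contribute at most $\lambda/2$. So if $M_P1_A(x)>\lambda$, there is a $j\le J$ with
$$2^{-j}\mathcal M_j1_A(x)>\frac\lambda{8C_0}\,2^{(j-J)/2}.$$
As $d\ge2$, Lemma A.1 yields
$$|\{M_P1_A>\lambda\}|\le\frac{C|A|}\lambda\,2^{J/2}\sum_{j\le J}2^{j(d-3/2)}\le\frac{C|A|}\lambda\,2^{J(d-1)}\le\frac{C|A|}{\lambda^d}.$$
Therefore
$$\int_FM_P1_A\le\int_0^\infty\min(|F|,C|A|\lambda^{-d})\,d\lambda\le C|F|^{1-1/d}|A|^{1/d}.$$
For general $g$, integrate this bound using $M_Pg\le\int_0^\infty M_P1_{\{|g|>s\}}\,ds$. The last assertion of (i) follows by taking $F\subset\{M_Pg>\lambda\}$. □

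**Proof of Lemma 4.1.** Slab probabilities are continuous in $u$. By Dini's theorem, $\sup_uP[\mathrm{Sl}(x,u,w)]\to0$ as $w\to0$, so $x$ is interior to $N_\varepsilon(x)$ for $\varepsilon>0$. If $\varepsilon<P[x+r\operatorname{int}\mathbb B]$, then $w_\varepsilon(x,u)\le r$ for all $u$, so $N_\varepsilon(x)\subset x+r\mathbb B$.

It remains to show that $\varepsilon\mapsto P[N_\varepsilon(x)]$ is continuous. Write $N_\varepsilon(x)=\{\rho\le\varepsilon\}$, with
$$\rho(y)=\max_uP[\mathrm{Sl}(x,u,|u'(y-x)|)].$$
Suppose that $\rho(y)=\rho(\tilde y)=\varepsilon>0$, where $\tilde y$ lies beyond $y$ on a ray from $x$. Let $u$ be a maximizer for $y$. The open region between the two corresponding slabs has probability zero and contains the open segment $(y,\tilde y)$. So each ray contains at most two points of the support at which $\rho=\varepsilon$. By absolute continuity, $P[\{\rho=\varepsilon\}]=0$. □

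**Proof of Theorem 4.1.** Countably many balls $B$ suffice in (L). Fix one, and let $g$ be $f1_B$ or $\eta f1_B$. For a continuous compactly supported $h$ and a support point $x$, Lemma 4.1 gives
$$\limsup_{\beta\to0}\frac1{|R_x^\beta|}\int_{R_x^\beta}|g(y)-g(x)|\,dy\le M_P(g-h)(x)+|g-h|(x).$$
By Theorem 3.1(i), the right-hand side exceeds $\lambda$ on a set of measure at most $C(\|g-h\|_{d,1}/\lambda)^d$. Such functions $h$ are dense in $L^{d,1}$, by truncation and Lusin's theorem. This proves (4.1) for $P$-almost every $x\in B$. Part (ii) follows in the same way from Theorem 3.1(ii).

If (4.1) holds and $0<f(x)<\infty$, the last two limits in (4.2) are immediate. Also, the total variation distance between $P[\,\cdot\,|R_x^\beta]$ and the uniform distribution on $R_x^\beta$ tends to zero. Under the latter, every halfspace with $x$ on its boundary has probability $1/2$. This gives the first limit. □

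For the sample results, we use the relative Vapnik–Chervonenkis inequality (see Boucheron et al., 2005, Theorem 5.1), in the following form.

(V) For a class of sets with VC dimension at most $v$, and $n\ge2$, with probability at least $1-n^{-2}$,
$$|P^{(n)}[A]-P[A]|\le C_v\Big(\sqrt{P[A]\log n/n}+\log n/n\Big)$$
for all $A$ in the class.

The same holds for the labeled observations. Under the assumptions of Theorem 5.1, these deviations are almost surely $o(\beta_n)$, by the Borel–Cantelli lemma, even if the class varies deterministically with $n$.

**Proof of Theorem 5.1(i).** Fix a support point $x$ at which (4.1) holds and $0<f(x)<\infty$, and fix $\theta\in(0,1/4)$. Let $R_1\subset\dots\subset R_4$ be the population neighborhoods of $x$ with probabilities
$$(1-2\theta)\beta_n,\quad(1-\theta)\beta_n,\quad(1+\theta)\beta_n,\quad(1+2\theta)\beta_n,$$
and let $\varepsilon_1<\dots<\varepsilon_4$ be their levels.

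By (4.2), the ratios $|R_i|/|R_{i+1}|$ have limits smaller than one. For a small $\gamma=\gamma(\theta)$, the first alternative of Lemma 3.2 thus fails for large $n$. The second alternative and (4.1) give
$$\varepsilon_{i+1}-\varepsilon_i\ge P[L]=(\gamma^d+o(1))P[R_{i+1}].$$
Almost surely, the largest deviation $\Delta_n$ between $P^{(n)}$ and $P$ on slabs is $o(\beta_n)$. By (3.1), eventually
$$R_1\subset N_{\varepsilon_1+\Delta_n}(x;P^{(n)})\subset R_2,\qquad R_3\subset N_{\varepsilon_3+\Delta_n}(x;P^{(n)})\subset R_4 .$$
By (V), eventually $R_2$ contains fewer than $k_n$ observations and $R_3$ contains more. Hence $R_1\subset\hat R_x\subset R_4$, and $P^{(n)}[\hat R_x\setminus R_1]\le(4\theta+o(1))\beta_n$.

Apply (V) also to $R_1\times\{1\}$ and to the intersections of $R_1$ with halfspaces. The three statistics then differ by $O(\theta)+o(1)$ from the three quantities in (4.2) at level $(1-2\theta)\beta_n$. Letting $\theta\to0$ along a sequence concludes the proof. □

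**Proof of Theorem 5.2.** It suffices to work on the event $X\in F=\{x\in B:\tau\le f(x)\le1/\tau\}$, where $B$ is a ball from (L) and $\tau\in(0,1)$. In this proof, $C$ may depend on $B$ and $\tau$. Fix a small $\theta>0$. By Lusin's theorem and dominated convergence, there is a compact $\Gamma\subset B$ on which $f$ and $\eta$ are continuous, and such that $g=(1+f)1_{B\setminus\Gamma}$ satisfies $\|g\|_{d,1}\le\theta^2$. By Theorem 3.1(i), for every probability measure $Q$,
$$\int_FM_Qg\,dP\le C\theta^2.\tag{A.3}$$

*Step 1: counting the observations in $\Gamma$.* For every $\zeta>0$, each convex body $L$ lies between two polytopes whose volumes differ by at most $\zeta|L|$ and whose number of facets is bounded in terms of $d$ and $\zeta$. To see this, put $L$ in John's position, intersect its supporting halfspaces with normals in a fine net, and contract the result slightly. Apply (V) to the intersections of such polytopes with $\Gamma$. Since $f$ is bounded on $\Gamma$ and $\log n/n=o(\beta_n)$, with probability tending to one,
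$$|P^{(n)}[L\cap\Gamma]-P[L\cap\Gamma]|\le\theta(|L|+\beta_n)\quad\text{for all compact convex }L.\tag{A.4}$$
Flat sets $L$ cause no difficulty, as they contain at most $d$ observations. The same bound holds for the observations with label 1.

Write $N_j=N_{j/n}(X;P^{(n)})$, and let $J$ be the first index for which $N_J$ contains at least $k_n$ observations. Then $\hat R_X=N_J$. We have $J\ge1$, since $N_0$ almost surely contains at most one observation. For fixed $\varepsilon>0$, the set $N_\varepsilon(X;P)$ eventually contains $k_n$ observations. By (3.1), eventually $J+1\le3\varepsilon n$ and $N_{J+1}\subset N_{4\varepsilon}(X;P)$. Thus $J/n\to0$, and $N_{J+1}$ shrinks to $\{X\}$.

Let $\mathcal G$ be the event on which all of the following hold:

- $X\in F\cap\Gamma$ and $M_{P^{(n)}}g(X)\le\theta$;
- (A.4) and its labeled version hold, and $J\le n/2$;
- $N_{J+1}\subset B$, and on $N_{J+1}\cap\Gamma$ the functions $f$ and $\eta f$ stay within $\theta$ of their values at $X$.

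By (A.3), $\Pr[\{X\in F\}\setminus\mathcal G]\le C\theta+o(1)$. On $\mathcal G$, we have $|N_j\setminus\Gamma|\le\theta|N_j|$ for $j\le J+1$. So, for every compact convex $L\subset N_j$,
$$\big|P^{(n)}[L\cap\Gamma]-f(X)|L|\big|\le C\theta(|N_j|+\beta_n).\tag{A.5}$$
The labeled version holds with $\eta(X)f(X)$ in place of $f(X)$.

*Step 2: the volume of $N_{J+1}$.* Since $N_{J-1}$ contains fewer than $k_n$ observations, (A.5) gives $f(X)|N_{J-1}|\le(1+C\theta)\beta_n$. Apply Lemma 3.2 to $P^{(n)}$, the levels $(J\pm1)/n$ and $\gamma=\theta^{1/(d+1)}$. In the first alternative, $|N_{J+1}|\le(1-3\gamma)^{-d}|N_{J-1}|$. In the second, (A.5) gives
$$\gamma^df(X)|N_{J+1}|\le2/n+C\theta(|N_{J+1}|+\beta_n),$$
so that $|N_{J+1}|\le C\gamma\beta_n$ for large $n$. In both cases, on $\mathcal G$,
$$f(X)|N_{J+1}|\le(1+C\gamma)\beta_n.\tag{A.6}$$
In particular, $|N_{J+1}|\le V:=2\beta_n/\tau$.

*Step 3: the observations outside $\Gamma$.* Let $P^{(n,i)}$ be the empirical distribution without $X_i$, and let $N_j^{(i)}=N_{j/(n-1)}(X;P^{(n,i)})$. Removing an observation lowers each slab count by at most one, so
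$$N_j\subset N_j^{(i)}\subset N_{j+1}.$$
Let $T_i$ be the largest $N_j^{(i)}$ with volume at most $V$, or the empty set if there is none. Then $T_i$ does not depend on $X_i$, and $\hat R_X\subset T_i$ on $\mathcal G$. Using (A.3),
$$\mathbb E\big[P^{(n)}[\hat R_X\setminus\Gamma];\mathcal G\big]\le\Pr[X\in F,\ X_1\in T_1\cap B\setminus\Gamma]\le V\,\mathbb E\big[M_{P^{(n,1)}}g(X);X\in F\big]\le C\theta^2\beta_n .$$
So $P^{(n)}[\hat R_X\setminus\Gamma]\le\theta\beta_n$ on $\mathcal G$, except with probability $C\theta$.

Combining this with (A.5) and (A.6), we obtain
$$P^{(n)}[L]=f(X)|L|+O(\theta\beta_n)$$
uniformly over compact convex $L\subset\hat R_X$, together with its labeled version. Taking $L=\hat R_X$ gives $f(X)|\hat R_X|\ge(1-C\theta)\beta_n$. With (A.6), this shows that $\hat f(X)=f(X)+O(\gamma)$. Taking for $L$ the halves of $\hat R_X$ cut by hyperplanes through $X$ gives $\widehat{LD}(X)=1/2+O(\theta)$. The labeled version gives $\hat\eta(X)=\eta(X)+O(\theta)$.

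As $\theta$ is arbitrary, the convergence follows. The excess risk is at most $2\,\mathbb E|\hat\eta(X)-\eta(X)|$ (Devroye et al., 1996, Theorem 2.2), so it tends to zero. □

We turn to the negative results. The aim is to reproduce the tubes of Section 2 around every point of a fine lattice. Placing a heavy cluster at each lattice point would cost too much mass. The next lemma obtains the same effect from a small mass placed far away: about $p$ plates on each of two sides make about $p^2$ hyperplanes heavy.

**Lemma A.3** *Let $0<\kappa\le1/8$. Let $\mathcal Q\subset\mathbb Z^d\setminus\{0\}$ be a finite set of pairwise nonparallel vectors such that $\{\pm q/\|q\|:q\in\mathcal Q\}$ is a $\kappa$-net of the unit sphere. For $m\in(0,1)$, put*
$$r=\frac m{20\max_{\mathcal Q}\|q\|},\qquad c=\kappa r,\qquad\omega=m^{2/3}.$$
*There is a measure $\nu$ of mass at most $C_{\mathcal Q}m^{1/6}$, with compact support disjoint from $[0,1]^d$ and with a density of arbitrarily small supremum, such that the following holds. For all $z\in m\mathbb Z^d\cap[0,1]^d$ and all $x$ with $\|x-z\|\le r$:*

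*(a) $\nu[\mathrm{Sl}(x,u,|u'(x-z)|+c/2)]\le1.9\,\omega$ for every $u$;*

*(b) $\nu[\mathrm{Sl}(x,u,|u'(x-z)|+2c)]\ge2\omega$ for all $u$ in some $2\kappa$-net of the sphere.*

**Proof of Lemma A.3.** We take $\nu=\sum_{q\in\mathcal Q}\nu_q$. Fix $q$, and put $u_0=q/\|q\|$, $h=m/\|q\|$ and $p=\lceil(\sqrt d/h)^{1/2}\rceil$. Let
$$I^+=\bigcup_{|a|\le p}[2ha-c,2ha+c],\qquad I^-=\bigcup_{|b|\le p}[2hpb-c,2hpb+c],$$
with $a,b$ integers. Choose a unit vector $e\perp u_0$. Let $W$ be the $(d-1)$-dimensional ball in $u_0^\perp$ with center $\ell e$ and radius $\sqrt\ell$, where $\ell$ is large.

The measure $\nu_q$ is uniform on the union of the two sets $\{\pm y+tu_0:y\in W,\ t\in I^\pm\}$. It is normalized so that each *plate*, that is, the part corresponding to one interval, has mass $\omega$. Its total mass is $2(2p+1)\omega\le C_{\mathcal Q}m^{1/6}$, and its density tends to zero as $\ell\to\infty$. Below, $o(1)$ refers to $\ell\to\infty$ and is uniform in $x$, $z$ and $u$.

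(b) We can write $u_0'z=h(a+pb)$ with $|a|,|b|\le p$. Put $t^+=2ha$ and $t^-=2hpb$, so that $(t^++t^-)/2=u_0'z$. Let $u$ be the unit vector proportional to
$$u_0-\frac{t^+-t^-}{2\ell}\,e .$$
It is orthogonal to the line through the two plate centers $\pm\ell e+t^\pm u_0$, and $u=u_0+O(1/\ell)$. Every point $y$ of these two plates therefore satisfies $|u'(y-z)|\le c+O(\ell^{-1/2})$. For large $\ell$, both plates lie in the slab in (b), and $\|u-u_0\|\le\kappa$. These vectors $u$ and their opposites form the required net.

(a) Write $u=\alpha u_0+\bar u$ with $\bar u\perp u_0$. Replacing $u$ by $-u$ if necessary, take $\alpha\ge0$. If $\|\bar u\|\ge\ell^{-1/4}$, the slab contains a fraction $O(\ell^{-1/4})$ of each translate of $\pm W$, so its $\nu_q$-mass is $o(1)$. For large $\ell$, this covers all $q$ except at most one.

For the remaining $q$, put $\xi=|u_0'(x-z)|$. Since $\xi\le h/20$, it is the distance from $u_0'x$ to $h\mathbb Z$. For $y\in W$, the slab meets the two lines $\{\pm y+tu_0:t\in\mathbb R\}$ in intervals of $t$ with half-length $w=\xi+c/2+o(1)$ and centers $t_0\mp\bar u'y/\alpha$. Here $t_0=u'x/\alpha=u_0'x+o(1)$.

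Each interval meets at most one component of the corresponding set $I^\pm$. If it covers more than $7/8$ of that component, its center is within $w-3c/4$ of $2h\mathbb Z$. If both intervals did so, the average $t_0$ of their centers would be within $\xi-c/4+o(1)$ of $h\mathbb Z$. This is impossible for large $\ell$. Averaging over $y\in W$, the slab has $\nu_q$-mass at most $15\omega/8$, and (a) follows. □

**Proof of Theorems 4.2 and 5.1(ii).**

*Step 1: the peaks.* Let $t_l=\min\{\psi(2^l)^{1/d},2^{-l}\}$. This sequence decreases to zero, and the assumption on $\psi$ gives $\sum_l2^lt_l=\infty$. Choose a large $l_*\ge3$, and successive disjoint finite intervals of integers $\Lambda_1,\Lambda_2,\dots$, with $\min\Lambda_1=l_*$, such that
$$\sum_{l\in\Lambda_j}2^lt_l\ge j,\qquad t^d_{\min\Lambda_{j+1}}\le\tfrac12t^d_{\max\Lambda_j}.\tag{A.7}$$
Put $\kappa_j=t_{\max\Lambda_j}$. Choose $\mathcal Q_j$ for this value of $\kappa$ as in Lemma A.3, and let
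$$\phi_j=|\mathbb B|\,\big(20\max_{\mathcal Q_j}\|q\|\big)^{-d}\le\tfrac14 .$$

The construction proceeds in *generations* $i=1,2,\dots$, grouped into successive *epochs*. Epoch $j$ consists of $\lfloor1/(2\phi_j)\rfloor$ generations. The sum of $\phi_j$ over these generations lies in $[1/4,1/2]$.

A generation $i$ of epoch $j$ has a mesh $m_i$, the reciprocal of an integer, chosen in Step 2. Lemma A.3, with $\kappa_j$, $\mathcal Q_j$ and $m_i$, provides $r_i,c_i,\omega_i$ and a measure $\nu_i$ with density $h_i\le2^{-i}$. At each $z\in m_i\mathbb Z^d\cap(0,1)^d$, place the peak
$$y\mapsto\max_{l\in\Lambda_j}\,2^l\,1\big[\|y-z\|\le t_lr_i\big].$$
Let $s_i$ be the sum of these disjointly supported peaks, and let $E_i$ be its support. Let $F_i$ be the union of the annuli $\{r_i/2\le\|x-z\|\le r_i\}$ around the same points $z$. Define
$$f^*=\max\Big(1_{[0,1]^d},\ \sup_is_i\Big)+\sum_ih_i,\qquad\mu(dy)=f^*(y)\,dy,\qquad E=\bigcup_iE_i .$$
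Finally, put $Z=\mu[\mathbb R^d]$ and $f=f^*/Z$.

Each peak of generation $i$ lies in the cube of side $m_i$ centered at $z$. Its mass is at most $m_i^d\phi_j\sum_{l\in\Lambda_j}2^{-l}$, since $2^lt_l^d\le2^{-l}$. The meshes will decrease, so for every Borel set $A$ and every $i$,
$$\sum_{\tilde\imath\ge i}\int_As_{\tilde\imath}\le2^{-l_*}\,\big|\{y\in[0,1]^d:\operatorname{dist}(y,A)\le\sqrt d\,m_i\}\big|.\tag{A.8}$$

*Step 2: the meshes.* Put $\omega_0=c_0=1$. Given the earlier generations, choose $m_i$ so small that the following hold.

1. $m_i<c_{i-1}$, and $\nu_i$ has mass at most $2^{-i}\min(2^{-l_*},\omega_{i-1}/100)$.
2. The cube, the earlier $\nu$'s and the peaks of all generations together put mass at most $\omega_i/100$ on any slab of width at most $m_i$.
3. The points outside $\bigcup_{\tilde\imath<i}E_{\tilde\imath}$ that are within $m_i$ of this compact set have measure at most $2^{-i}$.
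4. For each $i_0\le i$, the set $U=[0,1]^d\setminus\bigcup_{i_0\le\tilde\imath<i}F_{\tilde\imath}$ satisfies $|U\cap F_i|\ge\phi_j|U|/2$.

Condition 2 can be met because that mass is $O(m_i)$, whereas $\omega_i=m_i^{2/3}$. Indeed, the cube and the earlier generations have a bounded, compactly supported density, and (A.8) handles the other peaks whatever the later meshes are. Condition 4 can be met because $|U\cap F_i|\to(1-2^{-d})\phi_j|U|$ as $m_i\to0$.

We have $1\le Z\le1+2^{1-l_*}$. For $2^l\le s<2^{l+1}$ with $l\ge0$, only the peaks contribute to $\{f^*>s\}$. Epoch $j$ contributes nothing if $\max\Lambda_j\le l$, and otherwise a volume of at most $\frac12t^d_{\max(l+1,\min\Lambda_j)}$. By (A.7),
$$|\{f>s\}|\le|\{f^*>s\}|\le t_{l+1}^d\le\psi(s).$$
So $f\in\mathcal F_\psi$. In the same way, $|E|\le t_{l_*}^d$.

Let $G$ be the set of $x\in[0,1]^d\setminus E$ that lie in infinitely many $F_i$ and, for all large $i$, are farther than $m_i$ from $\bigcup_{\tilde\imath<i}E_{\tilde\imath}$. By Conditions 3 and 4, and since the sum of $\phi_j$ over all generations diverges, $G$ contains almost all of $[0,1]^d\setminus E$. Hence $P[G]\ge1-\delta$ if $l_*$ is large.

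*Step 3: the neighborhoods are tubes.* Let $x\in G\cap F_i$, with $i$ large and in epoch $j$. Let $z$ be the center of the annulus containing $x$, and drop the indices from $r,c,\omega,\kappa$. Put
$$T^-=[z,2x-z]+\tfrac c2\mathbb B,\qquad T^+=[z,2x-z]+8c\,\mathbb B,\qquad\varepsilon=1.95\,\omega/Z .$$
We claim that, for any probability measure $Q$ within $0.02\,\omega/Z$ of $P$ on all slabs,
$$T^-\subset N_\varepsilon(x;Q)\subset T^+.\tag{A.9}$$

By Conditions 1 and 2, the slabs in Lemma A.3(a) have $\mu$-mass at most $1.92\,\omega$. Their $Q$-probability is thus below $\varepsilon$, which gives the first inclusion.

The slabs in Lemma A.3(b) have $Q$-probability above $\varepsilon$. So, if $x+v\in N_\varepsilon(x;Q)$, then $|u'v|\le|u'(x-z)|+2c$ for $u$ in a $2\kappa$-net. For arbitrary $u$, it follows that
$$|u'v|\le|u'(x-z)|+4c+2\kappa\|v\|.$$
Taking $u$ parallel to $v$ gives $\|v\|\le2r$. Hence $|u'v|\le|u'(x-z)|+8c$ for all $u$, which is the second inclusion.

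*Step 4: the mass in the tubes.* For $l\in\Lambda_j$, we have $c\le t_lr\le\|x-z\|$. So $T^-$ meets the ball $z+t_lr\mathbb B$ in a volume of at least $c^{d-1}t_lr/C$. The peak is at least half the sum of the terms in its defining maximum. By (A.7),
$$b:=P[T^-]\ge j\,c^{d-1}r/C .$$
Also $b\le2\omega$, since the interior of $T^-$ lies in a slab from Lemma A.3(a).

Let $H=\{y:(x-z)'(y-x)\ge0\}$. The tube $T^+$ lies in $x+2r\mathbb B$, hence inside the unit cube. It meets no earlier peak, by the definition of $G$, and no peak of generation $i$ other than the one at $z$. That peak misses $H$. Since $m_{i+1}<c$, (A.8) shows that the later peaks put mass at most $Cc^{d-1}r$ on $T^+$. Therefore
$$|T^+|+P[T^+\setminus E]+P[T^+\cap H]\le Cc^{d-1}r\le Cb/j.\tag{A.10}$$

Now let $i\to\infty$ through the generations with $x\in F_i$. Then $j\to\infty$ and $b\to0$. By (A.9) with $Q=P$, we have $R_x^b\subset T^+$, while $P[R_x^b]\ge b$. The three limits in Theorem 4.2 follow from (A.10), with $\beta=b$.

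*Step 5: the sample.* For each such $i$, let $n$ be the first index with $\beta_n\le b/2$. Then $n\to\infty$. Since $k_n$ is nondecreasing, $\beta_n\ge\beta_{n-1}/2>b/4$.

Slabs, tubes of the form segment plus ball, and the intersections of such tubes with a halfspace or with the fixed set $\mathbb R^d\setminus E$ form a class of finite VC dimension. By (V), outside one null event, the deviations over this class are $o(\beta_n)$. They are therefore $o(b)$ and $o(\omega)$.

Thus (A.9) holds with $Q=P^{(n)}$, and $T^-$ contains at least $k_n$ observations. It follows that $\hat R_x\subset T^+$. By (A.10), the volume of $\hat R_x$ is $o(\beta_n)$. Among its at least $k_n$ observations, only $o(k_n)$ lie outside $E$, and only $o(k_n)$ lie in $H$. Hence $\widehat{LD}(x)\to0$, $\hat f(x)\to\infty$ and $\hat\eta(x)\to1$ along this subsequence. □
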